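\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Solvability and White-Noise Limits of Indefinite Linear Quadratic
Control Problems for Fast Markov Regime-Switching Systems}
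\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We study time-invariant indefinite linear quadratic (LQ) problems in which a fast
irreducible Markov chain approximates a white noise that multiplies both the state
and the control. Under a condition on the terminal weight, the problems are
uniformly convex in the state and the control, uniformly in the switching speed, if
and only if an effective Riccati equation has a solution that satisfies a frequency
condition. The values then converge at a sharp rate, and an explicit feedback is
nearly optimal. We use this to decide when a uniformly convex It\^o LQ problem is
the limit of its coloured-noise versions. Let $\e$ be the correlation time and let
$\mu\to0$ be the weight on the derivative of the control. Apart from an explicit
degenerate case, the It\^o value is the limit if and only if $\mu/\e\to\infty$. If
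the control weight has a negative eigenvalue, there is a threshold
$\kappa_*\in(0,\infty)$ for $\lim\mu/\e$. Above it the problem is solvable for
small $\e$, and below it the value is $-\infty$. For nonlinear systems with bounded
smooth data we identify the limit whenever $\mu/\e\to\kappa\in(0,\infty]$.

\medskip
\noindent{\bf Keywords:} indefinite LQ control, Markov regime switching, Riccati
equation, uniform convexity, Wong--Zakai approximation, control-dependent noise.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 93E20, 93C70, 49L25.

\section{Introduction}

The Riccati theory of stochastic LQ control goes back to Wonham \cite{Wonham}.
Chen, Li and Zhou \cite{CLZ} discovered that the control weight $R$ may be negative
when the control enters the diffusion. If it enters through a term $Du\,dW$, the
relevant weight is $R+D^\top PD$, where $P$ solves the Riccati equation. Sun, Li and
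Yong \cite{SLY} proved that this weight is uniformly positive along a solution
exactly when the cost functional is uniformly convex.

A second model of randomness lets a Markov chain switch the coefficients; see Ji
and Chizeck \cite{JC}. Zhang and Li \cite{ZL} characterized open-loop solvability,
closed-loop solvability and uniform convexity for this model, with indefinite
weights. Later work treats random coefficients \cite{WLXZ} and further indefinite
problems \cite{LWZ}. Zhang and Yin \cite{ZY} and Liu, Yin and Zhou \cite{LYZ}
studied fast switching with bounded coefficients. In that scaling the chain is
averaged out and creates no new noise.

The two models are connected. If a chain $\alpha$ switches on the time scale $\e$
and $\xi$ is a centred function, then $\e^{-1/2}\xi(\alpha)$ is a coloured noise
that tends to white noise. Limits of this kind are the usual justification for a
Brownian model \cite{WZ}. However, a system driven by the chain alone has no term
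$D^\top PD$, and its cost can be convex only if $R\ge0$, however fast the chain is.
This raises a basic question. Is the indefinite It\^o theory the limit of the
regime-switching theory, and if it is not, what is the limit?

Control under wide-band noise was studied by Blankenship and Papanicolaou \cite{BP},
Kushner and Runggaldier \cite{KR}, and recently Pradhan, Selk and Y\"uksel
\cite{PSY}. The convergence theorems for optimal values that we know from this
literature keep the control out of the noise coefficient. Diehl, Friz and Gassiat
\cite{DFG} observed that pathwise problems degenerate when the control multiplies
the noise, and Allan and Cohen \cite{AC} removed the degeneracy by a fixed penalty
on the derivative of the control. For a fixed system with a lag, a transition
between the Stratonovich and It\^o limits occurs when the lag is comparable with the
correlation time \cite{KPS,Pesce}. To our knowledge, neither the limit of the
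optimal value under a vanishing penalty nor the persistence of indefinite
solvability has been determined.

Our first contribution is a characterization of uniform convexity in the white-noise
limit. We add to the drift of \cite{ZL} a term $\e^{-1/2}(F_\alpha X+E_\alpha u)$
with $F$ centred. The coefficients are time-invariant, and the terminal weight is
independent of the regime and satisfies (H2) below. We prove that the problems are
uniformly convex in $(X,u)$, uniformly in $\e$, if and only if an effective Riccati
equation has a solution satisfying a frequency condition (Theorem \ref{thm:main}).
The effective equation belongs to an indefinite It\^o problem in which part of the
state has become a control. Uniform convexity of that problem is not sufficient,
because it does not detect oscillations of period of order $\sqrt\e$. When the
frequency condition holds, the values converge at the rate $\sqrt\e$ outside a
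terminal layer, and an explicit feedback attains this accuracy
(Theorem \ref{thm:suff}).

Our second contribution answers the question above for uniformly convex It\^o
problems with constant coefficients and one noise (Theorem \ref{thm:ito}). We charge
$\mu|\dot u|^2$, which corresponds to a response time $\sqrt\mu$, and let $\mu\to0$.
Unless $D^\top P\equiv0$, the It\^o value is the limit exactly when
$\mu/\e\to\infty$. Thus the response time must be large compared with the
\emph{square root} of the correlation time. If $\mu/\e$ tends to a finite $\kappa$
above a threshold $\kappa_*$, the Riccati equation acquires an additional quadratic
term. Below $\kappa_*$ the value is $-\infty$, and $\kappa_*>0$ whenever $R$ has a
negative eigenvalue. The same additional term appears for nonlinear systems with
bounded smooth data (Theorem \ref{thm:nonlinear}).

Several of our tools are classical. Correctors are used as in \cite{BP,Evans}.
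Treating a cheaply controlled state as a control comes from singular and cheap
control \cite{Goh,OJ}. The frequency condition has the form of the test for periodic
improvement in \cite{BFG}, and we use it through the Kalman--Yakubovich--Popov lemma
\cite{Rantzer}.

Section 2 formulates the problem and the effective Riccati equation. Section 3 gives
an asymptotic representation of the cost. Section 4 proves solvability and
convergence, and Section 5 proves the converse. Sections 6 and 7 treat the It\^o LQ
problem and nonlinear systems.

\section{Preliminaries and Model Formulation}

Let $\Lambda=(\lambda_{ij})$ be an irreducible generator on $\cS=\{1,\dots,d\}$ with
stationary distribution $\pi$. For a family $Y=(Y_i)_{i\in\cS}$ put
$(\Lambda Y)_i=\sum_j\lambda_{ij}Y_j$ and $\bar Y=\sum_i\pi_iY_i$. If $\bar Y=0$,
the equation $\Lambda Z=-Y$ has a unique solution with $\bar Z=0$, and this is the
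solution that we always use. We write $\Sn$ for the symmetric $n\times n$ matrices
and $M^\dag$ for the pseudo-inverse of $M$.

For $\e>0$, let $\alpha$ be a Markov chain with generator $\Lambda/\e$ and let $W$ be
an independent one-dimensional Brownian motion. The space $\cU[t,T]$ consists of the
square-integrable $\R^m$-valued processes that are progressively measurable for the
filtration generated from time $t$ on by $\alpha$ and the increments of $W$. The
state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big[A_\alpha X+B_\alpha u+\e^{-1/2}(F_\alpha X+E_\alpha u)\big]ds
   +\big[C_\alpha X+D_\alpha u\big]dW,\\
X(t)&=x\in\R^n,\qquad \alpha(t)=i.
\end{aligned}\right.
\end{equation}
With $\ell_i(x,u)=\ip{Q_ix}{x}+2\ip{S_ix}{u}+\ip{R_iu}{u}$, the cost functional is
\[
J_\e(t,x,i;u)=\E\Big[\ip{GX(T)}{X(T)}+\int_t^T\ell_\alpha(X,u)\,ds\Big].
\]

\noindent{\bf Problem (M-SLQ)$_\e$.} Minimize $J_\e(t,x,i;u)$ over $u\in\cU[t,T]$.
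The infimum is denoted by $V_\e(t,x,i)$.

\medskip
Let $\cV\subseteq\R^n$ be the sum of the ranges of $E_1,\dots,E_d$. Let $\Pi$ be the
orthogonal projection onto $\cV^\perp$, and put $\Sn_0=\{P\in\Sn:P\cV=\{0\}\}$. We
assume the following.

\medskip
{\bf(H1)} The coefficients are deterministic and independent of $s$ and $\e$. The
matrices $Q_i,R_i,G$ are symmetric, and $\bar F=0$.

\smallskip
{\bf(H2)} Either (a) $\ip{Gy}{y}>0$ for all nonzero $y\in\cV$, or (b) $G\cV=\{0\}$
and $(S_i+D_i^\top GC_i)\cV=\{0\}$ for all $i$.

\medskip
Under (H2) we define $G_0\in\Sn_0$ by
$\ip{G_0x}{x}=\min_{y\in\cV}\ip{G(x+y)}{x+y}$. The letters $K,c$ denote positive
constants that may change from line to line. They do not depend on small $\e$, on the
initial data or on the control, and $O(\cdot)$ is uniform in the same sense.

For $U_i\in C^1([0,T];\Sn)$, $i\in\cS$, put
\begin{align*}
\cG^\e U(s,i;x,u)={}&\ip{\dot U_ix}{x}
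+2\ip{U_ix}{A_ix+B_iu+\e^{-1/2}(F_ix+E_iu)}\\
&+\ip{U_i(C_ix+D_iu)}{C_ix+D_iu}+\e^{-1}\ip{(\Lambda U)_ix}{x}.
\end{align*}
It\^o's formula gives
\begin{equation}\label{dynkin}
\E\ip{U_{\alpha(s)}(s)X(s)}{X(s)}
=\ip{U_i(t)x}{x}+\E\int_t^s\cG^\e U(r,\alpha;X,u)\,dr .
\end{equation}

\begin{defn}
Let $\eta\ge0$. Problem (M-SLQ)$_\e$ is \emph{$\eta$-convex} if
\begin{equation}\label{convex}
J_\e(t,0,i;u)\ge\eta\,\E\int_t^T(|X|^2+|u|^2)\,ds,\qquad u\in\cU[t,T],
\end{equation}
for all $(t,i)\in[0,T)\times\cS$.
\end{defn}

For fixed $\e$, this holds with some $\eta>0$ exactly when the cost is uniformly
convex in $u$. We include $|X|^2$ because the bound of $X$ in terms of $u$ is not
uniform in $\e$.

\begin{lem}\label{lem:one}
If \eqref{convex} holds for $t=0$ and one $i\in\cS$, then the problem is
$\eta$-convex.
\end{lem}

\begin{proof}
For $t>0$ the event $\{\alpha(t)=j\}$ has positive probability. Applying the
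hypothesis to controls that vanish before $t$ and outside this event gives
\eqref{convex} at $(t,j)$. By time invariance, \eqref{convex} then holds at $(0,j)$
with horizon $T-t$. Let $t\downarrow0$.
\end{proof}

We shall use the following result from \cite[Theorem 6.3, Corollary 6.5 and
Remark 6.6]{ZL}. For one regime it is due to \cite{SLY}.

\begin{prop}\label{prop:ZL}
Fix $\e$. Problem {\rm(M-SLQ)}$_\e$ is $\eta$-convex for some $\eta>0$ if and only if
the coupled Riccati equation
\[
\min_{u\in\R^m}\big[\cG^\e P^\e(s,i;x,u)+\ell_i(x,u)\big]=0
\quad\text{for all }(s,i,x),\qquad P^\e_i(T)=G,
\]
has a solution on $[0,T]$ with $R_i+D_i^\top P_i^\e D_i>0$. In this case
$V_\e(t,x,i)=\ip{P_i^\e(t)x}{x}$, and the problem is closed-loop solvable and
uniquely open-loop solvable.
\end{prop}

We now introduce the effective equation. Let $\chi$ solve $\Lambda\chi=-F$. For
$\bu=(u_1,\dots,u_d)\in\R^{md}$ put
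\begin{gather*}
|\bu|^2=\sum_i\pi_i|u_i|^2,\qquad \cE\bu=\sum_i\pi_iE_iu_i,\\
\beta(x,\bu)=\sum_i\pi_i\big[(A_i+\chi_iF_i)x+(B_i+\chi_iE_i)u_i\big].
\end{gather*}
The range of $\cE$ is $\cV$. For $P\in\Sn_0$ define
\begin{equation}\label{H}
\begin{aligned}
H(P;x,\bu)={}&\sum_i\pi_i\ell_i(x,u_i)+2\ip{Px}{\beta(x,\bu)}
+\sum_i\pi_i\ip{P(C_ix+D_iu_i)}{C_ix+D_iu_i}\\
&+\sum_{i\ne j}\pi_i\lambda_{ij}\ip{P(\chi_j-\chi_i)x}{(\chi_j-\chi_i)x}.
\end{aligned}
\end{equation}
Since $\sum_j\lambda_{ij}=0$ and $\sum_i\pi_i\lambda_{ij}=0$, the last sum equals
$2\sum_i\pi_i\ip{P\chi_ix}{F_ix}$. Together with $PE_i=0$, this gives
$H(P;x,\bu)=\sum_i\pi_ih_i(P;x,u_i)$, where
\begin{equation}\label{hi}
\begin{aligned}
h_i(P;x,u)={}&\ell_i(x,u)+2\ip{Px}{A_ix+B_iu}+\ip{P(C_ix+D_iu)}{C_ix+D_iu}\\
&+2\ip{(P\chi_i+\chi_i^\top P)x}{F_ix+E_iu}.
\end{aligned}
\end{equation}
The \emph{effective Riccati equation} for $P(t)\in\Sn_0$ is
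\begin{equation}\label{ric}
\ip{\dot Px}{x}+\min_{y\in\cV,\ \cE\bu=0}H(P;x+y,\bu)=0\quad(x\in\R^n),
\qquad P(T)=G_0 .
\end{equation}
By \eqref{H}, it is the Riccati equation of an It\^o LQ problem with state in
$\cV^\perp$ and controls $(y,\bu)$. The new control $y$ can enter the diffusion even
if $C_i=D_i=0$.

Equation \eqref{ric} is a smooth differential equation on the open set
\[
\mathcal O=\{P\in\Sn_0:\ H(P;\cdot,\cdot)\text{ is positive definite on }
\cV\times\ker\cE\}.
\]
Along a solution in $\mathcal O$ we write the minimizer as $x+y=\Gamma(t)x$ and
$\bu=\Theta(t)x=(\Theta_i(t)x)_{i\in\cS}$. These matrices are smooth in $t$, and
\[
\Pi\Gamma=\Pi,\qquad \Gamma\cV=\{0\},\qquad \Theta\cV=\{0\},\qquad \cE\Theta=0.
\]

\begin{defn}
Let $\mathcal C$ be the set of complex pairs
$(y,\bu)\in(\cV+\sqrt{-1}\,\cV)\times\mathbb C^{md}$ such that $y=0$, or
$\cE\bu=\sqrt{-1}\,\omega y$ for some $\omega\in\R$. Extend $H$ to complex pairs by
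adding its values at the real and imaginary parts. A solution
$P\in C^1([0,T];\Sn_0)$ of \eqref{ric} is \emph{frequency regular} if
\begin{equation}\label{freq}
H(P(t);y,\bu)>0\qquad\text{for all }t\in[0,T]\text{ and }
(y,\bu)\in\mathcal C\setminus\{0\}.
\end{equation}
\end{defn}

The case $y=0$ of \eqref{freq} says that $R_i+D_i^\top PD_i>0$ for all $i$. The case
$\omega=0$ says that $P(t)\in\mathcal O$. Hence a frequency regular solution is
unique and smooth.

\section{Asymptotic Representation of the Cost Functional}

We start with a corrector formula. Let $Z(s)$ and $Y_i(s)$ be matrix functions of
size $O(1)$ with derivatives $O(\e^{-1/2})$, and let
$\ip{U_ix}{x}=|Z(x+\sqrt\e\,Y_ix)|^2$. Expanding in $\sqrt\e$ gives
\begin{equation}\label{corr}
\cG^\e U=2\ip{Zx}{\dot Zx}
+2\e^{-1/2}\big\langle Zx,Z\big(F_ix+E_iu+(\Lambda Y)_ix\big)\big\rangle
+O(|x|^2+|u|^2).
\end{equation}

\begin{lem}\label{lem:apriori}
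Let {\rm(H1)} hold. For small $\e$ and every control,
\[
\E|\Pi X(s)|^2\le K|x|^2+K\,\E\int_t^s(|X|^2+|u|^2)\,dr .
\]
If $u=0$, then $\E|X(s)|^2\le K|x|^2$.
\end{lem}

\begin{proof}
Take $\ip{U_ix}{x}=|\Pi(x+\sqrt\e\chi_ix)|^2+\e|x|^2$, which is at least
$c|\Pi x|^2$. By \eqref{corr} and $\Pi E_i=0$, we have $\cG^\e U=O(|x|^2+|u|^2)$. The
first assertion follows from \eqref{dynkin}. For the second, take $Z=I$ and $Y=\chi$
in \eqref{corr} and use Gronwall's inequality.
\end{proof}

The next lemma removes the constraint $\cE\bu=0$ by means of a \emph{symmetric}
multiplier, which can then be included in a quadratic test function. We use the
strict Kalman--Yakubovich--Popov lemma \cite{Rantzer} in the following form. Let
$\mathsf A$ be a Hurwitz matrix and $\mathsf q$ a real quadratic form. Suppose that
the Hermitian extension of $\mathsf q$ is positive at $(0,v)$ and at
$((\sqrt{-1}\,\omega-\mathsf A)^{-1}\mathsf Bv,v)$ for all $\omega\in\R$ and all
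complex $v\ne0$. Then there is a real symmetric $\Psi$ for which
$\mathsf q(y,v)+2\ip{\Psi y}{\mathsf Ay+\mathsf Bv}$ is positive definite.

\begin{lem}\label{lem:mult}
Let {\rm(H1)--(H2)} hold and let $P$ be a frequency regular solution of \eqref{ric}.
There are a smooth $\Psi:[0,T]\to\Sn$ and uniformly positive definite forms
$q_0(t;\cdot,\cdot)$ on $\cV\times\R^{md}$ such that
\begin{equation}\label{square}
\ip{\dot Px}{x}+H(P;x,\bu)+2\ip{\Psi x}{\cE\bu}=q_0(t;x-\Gamma x,\bu-\Theta x)
\end{equation}
for all $x$ and $\bu$. In case {\rm(H2)(b)}, $\Psi(T)$ can be taken negative definite
on $\cV$.
\end{lem}

\begin{proof}
Let $\cE^+:\cV\to\R^{md}$ be a right inverse of $\cE$. The substitution
$\bu=v-\cE^+y$ gives $\cE\bu=-y+\cE v$. So the lemma just quoted applies on $\cV$,
with $\mathsf A=-I$ and $\mathsf B=\cE$. For each $t$ it gives a symmetric operator
$\Psi_0(t)$ on $\cV$ such that
\[
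q_0(t;y,\bw):=H(P(t);y,\bw)+2\ip{\Psi_0(t)y}{\cE\bw}
\]
is positive definite on $\cV\times\R^{md}$. This property is open in $t$ and convex
in $\Psi_0$. A partition of unity therefore gives a smooth $\Psi_0$, with any
admissible value at $T$. In case (H2)(b), the form $H(G;y,\bw)$ has no mixed terms,
so it is positive definite by \eqref{freq}. We then take $\Psi_0(T)=-cI$ with $c$
small. We extend $\Psi_0$ by zero on $\cV^\perp$.

Let $H[\cdot,\cdot]$ be the symmetric bilinear form of $H(P(t);\cdot,\cdot)$, and put
$z(x)=(\Gamma x,\Theta x)$. By minimality, $H[z(x),\cdot]$ vanishes on
$\cV\times\ker\cE$. Hence there is a unique linear map $\Upsilon(t):\R^n\to\cV$ with
\[
H[z(x),(y,\bw)]=-\ip{\Upsilon x}{\cE\bw},\qquad y\in\cV,\ \bw\in\R^{md}.
\]
It is smooth in $t$ and vanishes on $\cV$. Set
\[
\Psi_1=\Upsilon-\Psi_0\Gamma,\qquad \Psi=\Psi_0+\Psi_1+\Psi_1^\top,
\]
and let $q$ denote the left side of \eqref{square}. Since $\dot P$ and $\Psi_1$
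vanish on $\cV$, we have $q=q_0$ on $\cV\times\R^{md}$. Since $\cE\Theta=0$, equation
\eqref{ric} gives $q(z(x))=0$. Finally, $\Psi_1\Gamma=\Psi_1$, and so
\[
q[z(x),(y,\bw)]=-\ip{\Upsilon x}{\cE\bw}+\ip{(\Psi_0\Gamma+\Psi_1)x}{\cE\bw}=0 .
\]
Writing $(x,\bu)=z(x)+(x-\Gamma x,\bu-\Theta x)$ proves \eqref{square}.
\end{proof}

For a control $u\in\cU[t,T]$ with state $X$, put
\[
\Delta(u)=\E\int_t^T\big(|X-\Gamma X|^2+|u-\Theta_\alpha X|^2\big)ds .
\]
We have $|x|^2+|u|^2\le K(|\Pi x|^2+|x-\Gamma x|^2+|u-\Theta_ix|^2)$. So
Lemma \ref{lem:apriori} and Gronwall's inequality give
\begin{equation}\label{gron}
\sup_{t\le s\le T}\E|\Pi X(s)|^2+\E\int_t^T(|X|^2+|u|^2)\,ds
\le K\big(|x|^2+\Delta(u)\big).
\end{equation}

\begin{prop}\label{prop:rep}
Under the assumptions of Lemma \ref{lem:mult}, for small $\e$ there are matrices
$U_i^\e(s)=P(s)+O(\sqrt\e)$ with $U_i^\e(T)\le G+K\sqrt\e\,\Pi$ such that
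\begin{equation}\label{rep}
\begin{aligned}
J_\e(t,x,i;u)={}&\ip{P(t)x}{x}+\E\ip{(G-U^\e_{\alpha(T)}(T))X(T)}{X(T)}\\
&+\mathcal R(u)+O(\sqrt\e)\big(|x|^2+\Delta(u)\big),
\end{aligned}
\end{equation}
where $c\,\Delta(u)\le\mathcal R(u)\le K\Delta(u)$.
\end{prop}

\begin{proof}
Since $\hat R_i=R_i+D_i^\top PD_i>0$, completing the square in $u$ gives smooth
matrices $\Xi_i$ and $M_i=M_i^\top$ with
\begin{equation}\label{qi}
\ip{\dot Px}{x}+h_i(P;x,u)+2\ip{\Psi x}{F_ix+E_iu}
=\ip{\hat R_i(u-\Xi_ix)}{u-\Xi_ix}+\ip{M_ix}{x}.
\end{equation}
Put $u=u_i$ and average with respect to $\pi$. Because $\bar F=0$, the left side
becomes that of \eqref{square}. Minimizing over $\bu$, we obtain
\[
\ip{\bar Mx}{x}=\min_{\bw}q_0(t;x-\Gamma x,\bw),
\]
with the minimum at $w_i=(\Xi_i-\Theta_i)x$. Thus $\ip{\bar Mx}{x}$ is comparable
with $|x-\Gamma x|^2$, and $|(\Xi_i-\Theta_i)x|\le K|x-\Gamma x|$. It follows that
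\[
\rho_i(x,u):=\ip{\hat R_i(u-\Xi_ix)}{u-\Xi_ix}+\ip{\bar Mx}{x}
\]
is comparable with $|x-\Gamma x|^2+|u-\Theta_ix|^2$.

Let $\Lambda P^{(2)}=\bar M-M$, and define
\[
U_i^\e=P+\sqrt\e\,(P\chi_i+\chi_i^\top P+\Psi)+\e P_i^{(2)} .
\]
In $\cG^\e U^\e$ the coefficient of $\e^{-1}$ vanishes, because $P$ does not depend
on $i$. The coefficient of $\e^{-1/2}$ is
$2\ip{Px}{F_ix+E_iu+(\Lambda\chi)_ix}=0$. By \eqref{hi} and \eqref{qi},
\[
\cG^\e U^\e(s,i;x,u)+\ell_i(x,u)=\rho_i(x,u)+O(\sqrt\e)(|x|^2+|u|^2).
\]
Now \eqref{dynkin} and \eqref{gron} give \eqref{rep}, with
$\mathcal R(u)=\E\int_t^T\rho_\alpha(X,u)\,ds$.

It remains to check the inequality at $T$. In case (H2)(a), let $\Gamma_Gx$ minimize
$\ip{G\,\cdot}{\cdot}$ on $x+\cV$. Then $\Gamma_G=\Gamma_G\Pi$, and for small $\e$
\[
\ip{(U_i^\e(T)-G)x}{x}\le-c|x-\Gamma_Gx|^2+K\sqrt\e|x|^2\le K\sqrt\e|\Pi x|^2 .
\]
In case (H2)(b), we have $P(T)=G$ and $\Psi(T)$ is negative definite on $\cV$. Hence
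\[
\ip{(U_i^\e(T)-G)x}{x}\le\sqrt\e\big(K|\Pi x||x|-c|x-\Pi x|^2\big)+K\e|x|^2
\le K\sqrt\e|\Pi x|^2 .\qedhere
\]
\end{proof}

\section{Open-loop and Closed-loop Solvabilities under Fast Switching}

Let $P$ be a frequency regular solution. Put $L=\Gamma_G-\Gamma(T)$ in case (H2)(a),
and $L=0$ in case (H2)(b). Then $L$ vanishes on $\cV$ and has range in $\cV$. The
matrix $N=\sum_i\pi_iE_iE_i^\top$ has range $\cV$. With
$g_\e(s)=e^{-(T-s)/\sqrt\e}$, define the gain
\begin{equation}\label{gain}
\Theta_i^\e(s)=\Theta_i(s)+E_i^\top N^\dag\big[\Gamma(s)-I+2g_\e(s)L\big].
\end{equation}

\begin{thm}\label{thm:suff}
Let {\rm(H1)--(H2)} hold and let \eqref{ric} have a frequency regular solution $P$.
Then there are $\eta,\e_0>0$ such that the following hold for $\e<\e_0$.

{\rm(i)} Problem {\rm(M-SLQ)}$_\e$ is $\eta$-convex. In particular, it is closed-loop
solvable and uniquely open-loop solvable.

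{\rm(ii)} Let $u^\e=\Theta^\e_\alpha X$. For all $(t,x,i)$,
\begin{equation}\label{rate}
\begin{aligned}
\ip{P(t)x}{x}-K\sqrt\e|x|^2&\le V_\e(t,x,i)\le J_\e(t,x,i;u^\e)\\
&\le\ip{P(t)x}{x}+K\big(\sqrt\e+g_\e(t)\big)|x|^2 .
\end{aligned}
\end{equation}
The optimal control $u^*$ satisfies $\Delta(u^*)\le K(\sqrt\e+g_\e(t))|x|^2$. In case
{\rm(H2)(b)} the terms $g_\e(t)$ can be omitted.
\end{thm}

\begin{proof}
By Proposition \ref{prop:rep} and \eqref{gron}, for small $\e$ and every control,
\begin{equation}\label{lower}
J_\e(t,x,i;u)\ge\ip{P(t)x}{x}-K\sqrt\e|x|^2+c\,\Delta(u).
\end{equation}
This gives the first inequality in \eqref{rate}. Taking $x=0$ and using \eqref{gron}
and Proposition \ref{prop:ZL}, we obtain (i).

Now let $u=u^\e$, and put $Z=I-\Gamma-g_\e L$. This matrix has range in $\cV$ and is
the identity on $\cV$. Moreover $\dot Z=-\e^{-1/2}g_\e L+O(1)$. The fast part of the
closed-loop drift is $F_i^\e=F_i+E_i\Theta_i^\e$. Its average is
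\[
\bar F^\e=\Gamma-I+2g_\e L=-Z+g_\e L,
\]
which has range in $\cV$. Let $\Lambda Y=\bar F^\e-F^\e$, and define
\[
\ip{U^1_ix}{x}=|Z(x+\sqrt\e Y_ix)|^2,\qquad
\ip{U^2_ix}{x}=|\Pi(x+\sqrt\e Y_ix)|^2 .
\]
For $u=\Theta_i^\e x$, formula \eqref{corr} gives
\[
\cG^\e U^1=-2\e^{-1/2}|Zx|^2+O(|x|^2),\qquad \cG^\e U^2=O(|x|^2).
\]
Since $x=Zx+(\Gamma+g_\e L)\Pi x$, we have $U_i^1+U_i^2\ge cI$ for small $\e$. Hence
$\E|X(s)|^2\le K|x|^2$ by Gronwall's inequality. The function
$f(s)=\E\ip{U^1_\alpha X}{X}$ then satisfies $\dot f\le-\e^{-1/2}f+K|x|^2$. Therefore
\begin{equation}\label{track}
\E|Z(s)X(s)|^2\le K\big(\sqrt\e+e^{-(s-t)/\sqrt\e}\big)|x|^2 .
\end{equation}
Both $|X-\Gamma X|$ and $|u^\e-\Theta_\alpha X|$ are at most $K(|ZX|+g_\e|X|)$. So
$\Delta(u^\e)\le K\sqrt\e|x|^2$, and \eqref{rep} gives
\[
J_\e(t,x,i;u^\e)\le\ip{P(t)x}{x}+K\sqrt\e|x|^2+\E\ip{(G-G_0)X(T)}{X(T)} .
\]
The last term vanishes in case (H2)(b). In case (H2)(a) we have $Z(T)=I-\Gamma_G$.
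The last term then equals $\E\ip{GZ(T)X(T)}{Z(T)X(T)}$, and \eqref{track} applies.
This proves \eqref{rate}. The bound on $\Delta(u^*)$ follows from \eqref{rate} and
\eqref{lower}.
\end{proof}

\section{Uniform Convexity and the Frequency Regular Solution of the Effective
Riccati Equation}

The hypothesis of Theorem \ref{thm:suff} is also necessary. We first record a
comparison lemma.

\begin{lem}\label{lem:comp}
Let $\mathcal L_sY=Y\mathcal A+\mathcal A^\top Y+\sum_k\mathcal B_k^\top Y\mathcal B_k$,
where $\mathcal A$ and the finitely many $\mathcal B_k$ are continuous on $[t,T]$.
Let $Y:[t,T)\to\Sn$ be right-continuous and of bounded variation. If
$dY+\mathcal L_sY\,ds\le0$ and $Y(T-)\ge0$, then $Y(t)\ge0$.
\end{lem}

\begin{proof}
Let $\Sigma$ solve
$\dot\Sigma=\mathcal A\Sigma+\Sigma\mathcal A^\top+\sum_k\mathcal B_k\Sigma\mathcal B_k^\top$
with $\Sigma(t)=xx^\top$. It is the second moment of a linear It\^o equation, so
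$\Sigma\ge0$. Hence $\operatorname{tr}(Y\Sigma)$ is nonincreasing, and
$\ip{Y(t)x}{x}\ge\operatorname{tr}(Y(T-)\Sigma(T))\ge0$.
\end{proof}

\begin{thm}\label{thm:main}
Under {\rm(H1)--(H2)}, the following are equivalent.

{\rm(i)} There is $\eta>0$ such that Problem {\rm(M-SLQ)}$_\e$ is $\eta$-convex for all
small $\e$.

{\rm(ii)} There is $\eta>0$ such that it is $\eta$-convex along some sequence
$\e\to0$.

{\rm(iii)} Equation \eqref{ric} has a frequency regular solution on $[0,T]$.
\end{thm}

\begin{proof}
Theorem \ref{thm:suff} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is
clear. Assume (ii) and let $\e$ run through the sequence. Let $\tilde J_\e$ be the
cost obtained by subtracting $\frac\eta2(|x|^2+|u|^2)$ from $\ell_i$. It is
$\frac\eta2$-convex. By Proposition \ref{prop:ZL}, its value matrices $P_i^\e$
satisfy $P^\e_i(T)=G$ and
\begin{equation}\label{diss}
\cG^\e P^\e(s,i;x,u)+\ell_i(x,u)\ge\tfrac\eta2(|x|^2+|u|^2)
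\qquad\text{for all }s,i,x,u .
\end{equation}

\emph{Step 1. The matrices $P_i^\e$ are uniformly bounded.} Write $X=X^0+X^1$, where
$X^0$ has initial state $x$ and control $0$, and $X^1$ has initial state $0$ and
control $u$. Put $j=\tilde J_\e(t,0,i;u)$. By Lemma \ref{lem:apriori},
\[
|\tilde J_\e(t,x,i;0)|\le K|x|^2,\qquad
\E|\Pi X^1(T)|^2+\E\int_t^T(|X^1|^2+|u|^2)\,ds\le Kj .
\]
Solving the definition of $j$ for its terminal term gives
$\E\ip{(G-G_0)X^1(T)}{X^1(T)}\le Kj$. Since $G-G_0\ge0$ and $G_0=G_0\Pi$, we get
$\E|GX^1(T)|^2\le Kj$. The mixed term in $\tilde J_\e(t,x,i;u)$ is therefore bounded
by $K|x|\sqrt j$. Hence
\[
\tilde J_\e(t,x,i;u)\ge j-K|x|\sqrt j-K|x|^2\ge-K|x|^2 ,
\]
and so $|P_i^\e(t)|\le K$. Along a subsequence, $P_i^\e\to\widehat P_i$ weakly$^*$ in
$L^\infty(0,T;\Sn)$.

\smallskip
\emph{Step 2. An averaged inequality.} Fix $x$ and $\bu$. Choose vectors $\zeta_i$,
linear in $(x,\bu)$, such that
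\begin{equation}\label{zeta}
\sum_i\pi_i\lambda_{ij}\zeta_i=-\pi_j(F_jx+E_ju_j-\cE\bu),\qquad j\in\cS .
\end{equation}
This is possible because the right sides sum to zero. Apply \eqref{diss} in regime
$i$ at the point $(x+\sqrt\e\zeta_i,u_i)$, and average with respect to $\pi$. The
terms of order $\e^{-1}$ cancel by stationarity of $\pi$. By \eqref{zeta}, those of
order $\e^{-1/2}$ add up to $2\e^{-1/2}\ip{\bar P^\e x}{\cE\bu}$. Using Step 1 for
the remainder, we obtain
\begin{equation}\label{avg}
\dot m_\e+2\e^{-1/2}\ip{\bar P^\e x}{\cE\bu}+\Phi(P^\e;x,\bu)
\ge\big(\tfrac\eta2-K\sqrt\e\big)(|x|^2+|\bu|^2).
\end{equation}
Here $m_\e=\sum_i\pi_i\ip{P_i^\e(x+\sqrt\e\zeta_i)}{x+\sqrt\e\zeta_i}$, and for a
family $P=(P_i)$,
\begin{align*}
\Phi(P;x,\bu)=\sum_i\pi_i\Big[&\ell_i(x,u_i)+2\ip{P_ix}{A_ix+B_iu_i}
+\ip{P_i(C_ix+D_iu_i)}{C_ix+D_iu_i}\\
&+2\ip{P_ix}{F_i\zeta_i}+2\ip{P_i\zeta_i}{F_ix+E_iu_i}
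+\ip{(\Lambda P)_i\zeta_i}{\zeta_i}\Big].
\end{align*}
This expression is affine in the family. Suppose that all $P_i$ equal one matrix
$P\in\Sn_0$. By $F=-\Lambda\chi$, \eqref{zeta} and $\bar\chi=0$, the second line then
contributes
\[
2\sum_i\pi_i\ip{(PF_i+F_i^\top P)x}{\zeta_i}
=2\sum_j\pi_j\ip{(P\chi_j+\chi_j^\top P)x}{F_jx+E_ju_j}.
\]
So in this case $\Phi(P;x,\bu)=H(P;x,\bu)$, by \eqref{hi}.

\smallskip
\emph{Step 3. Passage to the limit.} All limits are taken in distributions on
$(0,T)$. Multiplying \eqref{diss} by $\e$ gives $(\Lambda\widehat P)_i\ge0$. The
$\pi$-average of these matrices is zero, so $\Lambda\widehat P=0$. By irreducibility,
all $\widehat P_i$ equal one matrix function $\widehat P$. Multiplying \eqref{avg} by
$\sqrt\e$ gives $\ip{\widehat Px}{\cE\bu}\ge0$ for all $x$ and $\bu$. Thus
$\widehat P$ takes values in $\Sn_0$. It now follows from \eqref{avg} that
\begin{equation}\label{sub}
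\ip{d\widehat P\,x}{x}+H(\widehat P;x,\bu)\,ds\ge0
\qquad\text{whenever }\cE\bu=0 .
\end{equation}

For $\bu=0$, \eqref{avg} gives $\dot m_\e\ge-K|x|^2$, and $m_\e(T)\to\ip{Gx}{x}$.
Hence $\widehat P(s)+KsI$ has a nondecreasing right-continuous version, and
$\widehat P(T-)\le G$. Since $\widehat P(T-)\in\Sn_0$, we have
$\widehat P(T-)\le G_0$.

Next let $(y,\bu)\in\mathcal C$, and add the inequalities \eqref{avg} for its real
part $(y^1,\bu^1)$ and its imaginary part $(y^2,\bu^2)$. If $y=0$, there is no
singular term. Otherwise $\cE\bu^1=-\omega y^2$ and $\cE\bu^2=\omega y^1$, so the two
singular terms cancel because $\bar P^\e$ is symmetric. The time derivatives tend to
zero because $\widehat P\cV=\{0\}$. Thus $\widehat P(s)$ lies in
\[
\mathcal K=\big\{P\in\Sn_0:\ H(P;y,\bu)\ge\tfrac\eta2(|y|^2+|\bu|^2)
\text{ for all }(y,\bu)\in\mathcal C\big\}.
\]
By right-continuity this holds for every $s\in(0,T)$.

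\smallskip
\emph{Step 4. Construction of $P$.} The set $\mathcal K$ is closed and contained in
$\mathcal O$. By \eqref{H}, $H(P;y,\bu)$ is nondecreasing in $P\in\Sn_0$ when
$y\in\cV$. So every matrix of $\Sn_0$ that dominates an element of $\mathcal K$ lies
in $\mathcal K$. In particular $G_0\in\mathcal K$.

Let $P$ be the solution of \eqref{ric} in $\mathcal O$ on its maximal interval
$(\tau,T]$. By \eqref{sub}, the singular part of the measure $d\widehat P$ is positive
semidefinite. Testing a countable dense set of pairs shows that, for almost every
$s$, its density satisfies \eqref{sub} for all pairs with $\cE\bu=0$. We may
therefore insert the pair $(\Gamma(s)x,\Theta(s)x)$. Subtracting from \eqref{ric}, we
find that $Y=P-\widehat P$ satisfies $dY+\mathcal L_sY\,ds\le0$, where
\[
\ip{(\mathcal L_sY)x}{x}=H(Y;\Gamma x,\Theta x)-H(0;\Gamma x,\Theta x).
\]
By \eqref{H} and $Y\Gamma=Y$, Lemma \ref{lem:comp} applies. Thus $P\ge\widehat P$, and
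hence $P\in\mathcal K$, on $(\max\{\tau,0\},T)$.

We also have $\ip{\dot Px}{x}+H(P;\Pi x,0)\ge0$. By Lemma \ref{lem:comp}, $P$ is
bounded above by the solution of the corresponding linear equation with terminal
value $G_0$. So $P$ stays in a compact subset of $\mathcal K\subseteq\mathcal O$ on
$(\max\{\tau,0\},T]$. Therefore $\tau<0$, and $P$ is frequency regular on $[0,T]$.
\end{proof}

\begin{coro}\label{cor:infty}
Let {\rm(H1)--(H2)} hold. Suppose that for some $\eta>0$ the effective equation with
running costs $\ell_i+\eta(|x|^2+|u|^2)$ has no frequency regular solution. Then for
all small $\e$ we have $V_\e(0,x,i)=-\infty$ for every $(x,i)$.
\end{coro}

\begin{proof}
If $V_\e(0,x,i)>-\infty$, the quadratic part $J_\e(0,0,i;\cdot)$ of the cost is
nonnegative. By Lemma \ref{lem:one}, the perturbed problem is then $\eta$-convex. By
Theorem \ref{thm:main}, this cannot happen along a sequence $\e\to0$.
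\end{proof}

\begin{rmk}
The nonzero frequencies in \eqref{freq} cannot be dropped. Take $n=m=2$, $E_i=G=I$,
all other coefficients of \eqref{state} equal to zero, and
\[
\ell_i(x,u)=|x|^2+|u|^2+2a(x_1u_2-x_2u_1).
\]
Then $P=0$ solves \eqref{ric} in $\mathcal O$ for every $a$, but \eqref{freq} holds
only for $|a|<1$. For $|a|>1$, Corollary \ref{cor:infty} gives $V_\e(0,x,i)=-\infty$
for small $\e$. For $a=0$ we have $P^\e=p_\e I$, where $\dot p_\e=p_\e^2/\e-1$ and
$p_\e(T)=1$. Thus $p_\e(t)/\sqrt\e\to1$ for $t<T$, and the order $\sqrt\e$ in
\eqref{rate} is sharp.
\end{rmk}

\section{The It\^o Problem as a Limit of Regime-Switching Problems}

In this section $A,B,C,D,Q,S,R,G$ are constant matrices, with $Q,R,G$ symmetric, and
$\ell(x,u)=\ip{Qx}{x}+2\ip{Sx}{u}+\ip{Ru}{u}$. The It\^o problem is
\begin{equation}\label{ito}
dx=(Ax+Bu)\,ds+(Cx+Du)\,dW,\qquad
J=\E\Big[\ip{Gx(T)}{x(T)}+\int_t^T\ell(x,u)\,ds\Big].
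\end{equation}

Let $\xi=(\xi_i)$ be a nonzero real family with $\bar\xi=0$, and let
$\Lambda\varphi=-\xi$. We normalize $\xi$, and define $\gamma$, by
\[
2\sum_i\pi_i\varphi_i\xi_i=\sum_{i\ne j}\pi_i\lambda_{ij}(\varphi_j-\varphi_i)^2=1,
\qquad \gamma=\sum_i\pi_i\varphi_i^2>0 .
\]
Then $\e^{-1/2}\xi_\alpha$ approximates a standard white noise. For example, two
regimes with unit rates and $\xi=\pm1$ give $\gamma=1/4$. The coloured-noise version
of \eqref{ito} is
\begin{equation}\label{col}
\left\{\begin{aligned}
&\dot x=Ax+Bu-\tfrac12C(Cx+Du)+\e^{-1/2}\xi_\alpha(Cx+Du),\qquad \dot u=v,\\
&J_{\e,\mu}=\E\Big[\ip{Gx(T)}{x(T)}+\int_t^T\big(\ell(x,u)+\mu|v|^2\big)ds\Big].
\end{aligned}\right.
\end{equation}
The term $-\frac12C(Cx+Du)$ is the Wong--Zakai correction for a differentiable input
$u$. The control is $v\in\cU[t,T]$, and $u(t)=u_0$ is given. We denote the value by
$V_{\e,\mu}(t,x,u_0,i)$.

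For $\kappa\in(0,\infty]$ consider the equation
\begin{equation}\label{rick}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q-\hat S^\top\hat R^{-1}\hat S
-\frac\gamma\kappa PDD^\top P=0,\qquad P(T)=G,\\
&\hat S=B^\top P+D^\top PC+S,\qquad \hat R=R+D^\top PD>0\ \text{ on }[0,T].
\end{aligned}\right.
\end{equation}
For $\kappa=\infty$ it is the Riccati equation of \eqref{ito}. For $\kappa<\infty$ it
is the Riccati equation of the problem with a second control $z$,
\begin{equation}\label{itoz}
dx=(Ax+Bu+Dz)\,ds+(Cx+Du)\,dW,
\end{equation}
and with the additional running cost $(\kappa/\gamma)|z|^2$. Let $I(u,z)$ be the cost
$J$ of \eqref{ito} along \eqref{itoz}, with $t=0$ and $x(0)=0$. Write
$\|z\|^2=\E\int_0^T|z|^2ds$, and put
\[
\kappa_*=\inf\big\{\kappa>0:\ I(u,z)+(\kappa/\gamma)\|z\|^2\ge0
\text{ for all }u,z\big\}.
\]

\begin{thm}\label{thm:ito}
Suppose that \eqref{ito} is uniformly convex, that is, $I(u,0)\ge c\|u\|^2$ for all
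$u$. Then $\kappa_*<\infty$, and \eqref{rick} has a unique solution $P_\kappa$ for each
$\kappa\in(\kappa_*,\infty]$. Let $\mu=\mu(\e)>0$ tend to $0$ as $\e\to0$.

{\rm(i)} If $\mu/\e\to\kappa\in(\kappa_*,\infty]$, then \eqref{col} is closed-loop
solvable and uniquely open-loop solvable for small $\e$, and
$V_{\e,\mu}(t,x,u_0,i)\to\ip{P_\kappa(t)x}{x}$ for all $(t,x,u_0,i)$.

{\rm(ii)} If $\limsup\mu/\e<\kappa_*$, then for small $\e$ we have
$V_{\e,\mu}(0,x,u_0,i)=-\infty$ for all $(x,u_0,i)$.

{\rm(iii)} If $R$ has a negative eigenvalue, then $\kappa_*>0$.

{\rm(iv)} Suppose that $D^\top P_\infty\not\equiv0$. Then $V_{\e,\mu}$ converges for all
$(t,x,u_0,i)$ to the It\^o value $\ip{P_\infty(t)x}{x}$ if and only if
$\mu/\e\to\infty$.
\end{thm}

\begin{proof}
Since $I$ is a bounded quadratic form, $I(u,z)\ge\frac c2\|u\|^2-K\|z\|^2$. So
$\kappa_*<\infty$. We also have $I(u,z)\ge-(\kappa_*/\gamma)\|z\|^2$. A convex
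combination of these two bounds shows that $I+(\kappa/\gamma)\|z\|^2$ is uniformly
convex for $\kappa>\kappa_*$. Hence $P_\kappa$ exists, by Proposition \ref{prop:ZL}
with one regime. As the solution of a smooth differential equation, it is unique and
depends continuously on $1/\kappa$ for $\kappa\in(\kappa_*,\infty]$.

Suppose first that $\mu=\kappa\e$ with $\kappa$ fixed. With state $(x,u)$ and control
$w=\sqrt\e\,v$, problem \eqref{col} has the form (M-SLQ)$_\e$, where
\[
A_i=\begin{pmatrix}A-\frac12C^2&B-\frac12CD\\0&0\end{pmatrix},\qquad
F_i=\xi_i\begin{pmatrix}C&D\\0&0\end{pmatrix},\qquad
E_i=\begin{pmatrix}0\\I\end{pmatrix}.
\]
The other coefficients of \eqref{state} vanish, and the running cost is
$\ell(x,u)+\kappa|w|^2$. Here $\cV=\{0\}\times\R^m$, and (H1) and (H2)(b) hold. We
identify a symmetric matrix vanishing on $\cV$ with its upper left block. Then
\eqref{H} reads
\begin{align*}
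H(P;(x,u),\bw)={}&\ell(x,u)+2\ip{Px}{Ax+Bu}+\ip{P(Cx+Du)}{Cx+Du}\\
&+\sum_i\pi_i\big(\kappa|w_i|^2+2\varphi_i\ip{D^\top Px}{w_i}\big).
\end{align*}
The last sum is minimized by $w_i=-\varphi_iD^\top Px/\kappa$, which satisfies
$\cE\bw=0$. Its minimum is $-(\gamma/\kappa)|D^\top Px|^2$. At $x=0$ the form equals
$\ip{\hat Ru}{u}+\kappa|\bw|^2$. Hence the frequency regular solutions of \eqref{ric}
are exactly the solutions of \eqref{rick}.

\smallskip
(i) The cost is nondecreasing in $\mu$. For finite $\kappa$, apply
Theorem \ref{thm:suff} with $\mu=(\kappa\pm\delta)\e$ and let $\delta\downarrow0$.
For $\kappa=\infty$, comparison with large finite values of $\kappa$ gives uniform
convexity for small $\e$, and also
$\liminf V_{\e,\mu}\ge\ip{P_\infty(t)x}{x}$. In both cases solvability follows from
Proposition \ref{prop:ZL}.

It remains to prove the upper bound for $\kappa=\infty$. Fix $\mu_0>0$. With weight
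$\mu_0$ and control $v$, problem \eqref{col} has the form (M-SLQ)$_\e$ with $E_i=0$ and
$\cV=\{0\}$. Its effective equation is the Riccati equation of \eqref{ito} with the
additional state equation $\dot u=v$ and the additional running cost $\mu_0|v|^2$.
That problem is uniformly convex in $v$, and \eqref{freq} reduces to $\mu_0>0$. Let
$V^{\mu_0}$ be its value. Theorem \ref{thm:suff} gives
\[
\limsup_{\e\to0}V_{\e,\mu}\le\lim_{\e\to0}V_{\e,\mu_0}=V^{\mu_0}(t,x,u_0).
\]
The processes $u_0+\int_t^\cdot v\,ds$ are dense in the space of controls of
\eqref{ito}, and $J$ is continuous on that space. Hence $V^{\mu_0}(t,x,u_0)$
decreases to $\ip{P_\infty(t)x}{x}$ as $\mu_0\downarrow0$.

\smallskip
(ii) Choose $\kappa$ with $\limsup\mu/\e<\kappa<\kappa_*$. Then
$I+(\kappa/\gamma)\|z\|^2$ takes a negative value. It still does so when
$(Q,R,\kappa)$ is replaced by $(Q+\eta I,R+\eta I,\kappa+\eta)$ with small $\eta>0$.
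By Proposition \ref{prop:ZL}, the perturbed equation \eqref{rick} has no solution.
Apply Corollary \ref{cor:infty} with $\mu=\kappa\e$, and use monotonicity in $\mu$.

\smallskip
(iii) Suppose that $\kappa_*=0$, so that $I\ge0$. Let $u$ be bounded and
deterministic. For $k>0$, let $d\theta=-k\theta\,ds+u\,dW$ with $\theta(0)=0$, and take
$z=-k\theta$. Then $\sup_s\E|\theta(s)|^2=O(1/k)$, and
\[
d(x-D\theta)=(Ax+Bu)\,ds+Cx\,dW .
\]
As $k\to\infty$, $x$ tends in mean square, uniformly in time, to the solution of
\eqref{ito} with $D=0$ and $x(0)=0$. So the cost of $u$ for that system is
nonnegative. Now take $u(s)=a\,\operatorname{sgn}\sin(\nu s)$ with $a\in\R^m$, and let
$\nu\to\infty$. The state tends to zero in the same sense, and the cost tends to
$T\ip{Ra}{a}$. Hence $R\ge0$.

\smallskip
(iv) Sufficiency is part of (i). If $\mu/\e$ does not tend to infinity, then
$\mu\le\kappa\e$ along a sequence, for some finite $\kappa>\kappa_*$. Along this
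sequence $\limsup V_{\e,\mu}\le\ip{P_\kappa(t)x}{x}$. We have $P_\kappa\le P_\infty$,
because $z=0$ is admissible in \eqref{itoz}. If $P_\kappa\equiv P_\infty$, subtracting
the two equations \eqref{rick} gives $D^\top P_\infty\equiv0$. So the inequality is
strict at some $(t,x)$.
\end{proof}

\begin{rmk}
For $\mu=\kappa\e$ with $\kappa>\kappa_*$, the feedback \eqref{gain} becomes
\[
\sqrt\e\,\dot u=-\big(u+\hat R^{-1}\hat Sx\big)
-\kappa^{-1}\varphi_\alpha D^\top P_\kappa x ,
\]
and it is optimal up to $O(\sqrt\e)$. The last term explains the scale of the
transition. The conditional mean of the future integral of the noise is
$\sqrt\e\,\varphi_\alpha$. An input that moves at speed $\e^{-1/2}$ turns this small
prediction into a drift of order one, at a cost of order $\mu/\e$.

Theorem \ref{thm:ito} does not identify the limit when $\mu/\e\to\kappa_*$. This
includes the case $\kappa_*=0$, $\mu/\e\to0$.
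\end{rmk}

\begin{exam}
Consider the scalar problem $dx=u\,dW$ with cost
$\E[x(T)^2-r\int_0^Tu^2ds]$, where $0<r<1$. It is uniformly convex, and
$P_\infty\equiv1$. Equation \eqref{rick} and the condition $P_\kappa>r$ give
\[
P_\kappa(t)=\frac{\kappa}{\kappa+\gamma(T-t)},\qquad
\kappa_*=\frac{\gamma Tr}{1-r}.
\]
With $\mu=\kappa\e$, the value at time $0$ tends to $\kappa x^2/(\kappa+\gamma T)$ if
$\kappa>\kappa_*$. If $\kappa<\kappa_*$, it equals $-\infty$ for small $\e$. In both
cases the ratio of the response time $\sqrt\mu$ to the correlation time $\e$ tends to
infinity.
\end{exam}

\section{Nonlinear Systems}

The last term of \eqref{rick} is not particular to LQ problems. Let
$b,\sigma:\R^n\times\R^m\to\R^n$, $f:\R^n\times\R^m\to\R$ and $g:\R^n\to\R$ be smooth
and bounded, with bounded derivatives of all orders. Keep $\xi,\varphi,\gamma$ from
Section 6, and put $\tilde b=b-\frac12\sigma_x\sigma$. Let $V^\e(t,x,u,i)$ be the
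infimum of $\E[g(x(T))+\int_t^T(f(x,u)+\mu|v|^2)ds]$ subject to
\[
\dot x=\tilde b(x,u)+\e^{-1/2}\xi_\alpha\sigma(x,u),\qquad \dot u=v .
\]
For $p\in\R^n$ and $Y\in\Sn$ put
\[
h_\kappa(x,u,p,Y)=f+\ip{b}{p}+\tfrac12\ip{Y\sigma}{\sigma}
-\frac{\gamma}{4\kappa}|\sigma_u^\top p|^2 .
\]

\begin{thm}\label{thm:nonlinear}
Under these assumptions, let $\mu\to0$ and $\mu/\e\to\kappa\in(0,\infty]$. Then
$V^\e$ converges locally uniformly to the unique bounded continuous viscosity solution
$V(t,x)$ of
\begin{equation}\label{hjb}
\partial_tV+\inf_{u\in\R^m}h_\kappa(x,u,\nabla V,\nabla^2V)=0,\qquad V(T,\cdot)=g .
\end{equation}
For $\kappa=\infty$ this is the Bellman equation of the It\^o system
$dx=b\,ds+\sigma\,dW$.
\end{thm}

\begin{proof}
We use half-relaxed limits \cite{CIL} and perturbed test functions \cite{Evans}. We
work on the time interval $(-1,T]$, where $V^\e$ is bounded uniformly in $\e$. For
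fixed $\e$ the cost is Lipschitz in the initial pair $(x,u)$, uniformly in $v$, so $v$
may be restricted to a large ball. By dynamic programming for piecewise deterministic
processes (see \cite{Soner}), $V^\e$ is a continuous viscosity solution of
$\mathcal N^\e V^\e=0$, where
\[
(\mathcal N^\e\psi)_i=\partial_t\psi_i+f
+\ip{\tilde b+\e^{-1/2}\xi_i\sigma}{\nabla_x\psi_i}
-\frac{|\nabla_u\psi_i|^2}{4\mu}+\e^{-1}(\Lambda\psi)_i .
\]
Thus $\mathcal N^\e\psi\ge0$ at an interior maximum of $V^\e-\psi$ that is local in
$(t,x,u)$ and global in $i$. At such a minimum, $\mathcal N^\e\psi\le0$.

\smallskip
\emph{Step 1. Test functions.} Let $\psi(t,x)$ be smooth and bounded, with bounded
derivatives. Let $\theta(u)=\nu(1+|u-u'|^2)^{1/2}$, where $u'\in\R^m$ and
$|\nu|\le\mu^{1/4}$. Put $q=\nabla\theta/\sqrt\mu$, $a=\ip{\sigma}{\nabla\psi}$ and
\[
k_i=\partial_t\psi+f+\ip{\tilde b}{\nabla\psi}+\varphi_i\xi_i\ip{\sigma}{\nabla_xa}
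-\tfrac14\big|q+\sqrt{\e/\mu}\,\varphi_i\nabla_ua\big|^2 .
\]
Since $\bar\varphi=0$, we have
$\bar k=\partial_t\psi+h_{\mu/\e}(x,u,\nabla\psi,\nabla^2\psi)-\frac14|q|^2$. Let
$\Lambda\psi^{(2)}=\bar k-k$. The right side is affine in $q$, and $\e/\mu$ is
bounded. So $\psi^{(2)}$ and its first derivatives are $O(\mu^{-1/4})$. Set
\[
\psi_i^\e=\psi+\theta+\sqrt\e\,\varphi_ia+\e\psi_i^{(2)} .
\]
In $\mathcal N^\e\psi^\e$ the terms of order $\e^{-1/2}$ cancel. Also
$\sqrt\e\,\nabla_x\psi^{(2)}$ and $\e\mu^{-1/2}\nabla_u\psi^{(2)}$ are $O(\mu^{1/4})$.
Hence, uniformly in all variables including $u'$,
\begin{equation}\label{ptf}
\mathcal N^\e\psi^\e=\partial_t\psi+h_\kappa(x,u,\nabla\psi,\nabla^2\psi)
-\tfrac14|q|^2+o(1)(1+|q|).
\end{equation}

\emph{Step 2. The relaxed limits.} Let $\overline V(t,x)$ be the upper relaxed limit
of $\sup_{u,i}(V^\e-\mu^{1/4}|u|)$. Let $\underline V(t,x)$ be the lower relaxed limit
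of $\inf_{u,i}V^\e$. Clearly $\underline V\le\overline V$.

Suppose that $\overline V-\psi$ has a strict local maximum at $(t_0,x_0)$, with
$t_0<T$. Fix any $u'$ and take $\nu=\mu^{1/4}$. The function $\theta$ is coercive, and
$\theta-\mu^{1/4}|u|\to0$ uniformly. So along a subsequence $V^\e-\psi^\e$ has maxima,
global in $(u,i)$, at points with $(t,x)\to(t_0,x_0)$. By \eqref{ptf}, $q$ is bounded
at these points, which forces $u\to u'$. Therefore
$\partial_t\psi+h_\kappa(x_0,u',\nabla\psi,\nabla^2\psi)\ge0$ at $(t_0,x_0)$. As $u'$
is arbitrary, $\overline V$ is a subsolution of \eqref{hjb}.

Suppose that $\underline V-\psi$ has a strict local minimum at $(t_0,x_0)$, with
$t_0<T$. Choose a sequence $(t_\e,x_\e,u_\e,i_\e)$ that realizes
$\underline V(t_0,x_0)$, and take $u'=u_\e$ and $\nu=-\e$. Then $V^\e-\psi^\e$ has
minima at points with $(t,x)\to(t_0,x_0)$, and $q\to0$. By \eqref{ptf},
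$\partial_t\psi+\inf_uh_\kappa\le0$ at $(t_0,x_0)$. So $\underline V$ is a
supersolution.

For the terminal value, apply Dynkin's formula to
$g+\sqrt\e\,\varphi_i\ip{\sigma}{\nabla g}$. Its drift is at most
$K(1+\sqrt\e|v|)\le K+\mu|v|^2$ in absolute value. Using this bound for all $v$, and
then for $v=0$, gives $|V^\e-g|\le K(T-t+\sqrt\e)$. Hence
$\overline V(T,\cdot)=\underline V(T,\cdot)=g$.

\smallskip
\emph{Step 3. Comparison.} We handle the quadratic term by the scaling device of
\cite{DL}. Fix $\vartheta\in(0,1)$ and $\eta>0$, and put
\[
r(t)=\frac{\eta}{t+1}+(1-\vartheta)\big(\|g\|_\infty+\|f\|_\infty(T-t)\big).
\]
Suppose that $\vartheta\overline V-\underline V-r$ is positive somewhere. For small
$\varrho>0$, and then small $\delta>0$, the function
\[
\vartheta\overline V(t,x)-\underline V(t,y)-r(t)-\frac{|x-y|^2}{2\delta}
-\varrho(1+|x|^2)^{1/2}
\]
attains its maximum at a point with $t<T$. At this point
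$\omega:=|x-y|^2/\delta\to0$ as $\delta\to0$. Put $p=(x-y)/\delta$ and
$p'=p+\varrho x(1+|x|^2)^{-1/2}$. The function $\vartheta\overline V$ is a subsolution
of the equation with $f$ replaced by $\vartheta f$ and $\gamma$ by $\gamma/\vartheta$.
For every $u$, convexity gives
\[
|\sigma_u(y,u)^\top p|^2-\frac{|\sigma_u(x,u)^\top p'|^2}{\vartheta}
\le\frac{|\sigma_u(y,u)^\top p-\sigma_u(x,u)^\top p'|^2}{1-\vartheta}
\le\frac{K(\omega+\varrho)^2}{1-\vartheta}.
\]
The functions $f,b,\sigma$ are Lipschitz in $x$, uniformly in $u$. We apply the
parabolic theorem of sums \cite[Theorem 8.3]{CIL} and subtract the two viscosity
inequalities. This yields
\[
\frac{\eta}{(T+1)^2}\le K(|x-y|+\omega+\varrho)
+\frac{K(\omega+\varrho)^2}{1-\vartheta}.
\]
Letting $\delta\to0$ and then $\varrho\to0$ gives a contradiction. Hence
$\vartheta\overline V\le\underline V+r$. Letting $\eta\downarrow0$ and
$\vartheta\uparrow1$, we obtain $\overline V=\underline V$, which is the asserted
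convergence. The same comparison argument gives uniqueness.
\end{proof}

\end{document}
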